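# Optimal Data Value Estimation on Private Gradients with a Hidden Test Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

In gradient-based data valuation, a party releases differentially private (DP) gradients at $k$ model states, and a server scores them on its test set. Zhou, Xu, Rus and Low (2024) showed that i.i.d. noise makes the variance of the score grow linearly in $k$, and proposed correlated noise as a remedy. *How accurate can the score be if the party may use any DP mechanism?* We answer this for their least-squares utility. Let $d$ be the dimension, $\sigma$ the noise level of a single release, and $k^*=(d\sigma^4)^{-1/3}$. When the curvature of the test loss dominates the error, the minimax mean squared error is of order $\min\{k,k^*\}\,d\sigma^4$. Thus the linear growth is unavoidable up to $k^*$, and in that range i.i.d. noise is already optimal. Beyond $k^*$, a private spectral sketch holds the error at the optimal level $(d\sigma^4)^{2/3}$, while the error of every method in their framework keeps growing until it reaches a constant. The same proof shows that a classical description of a $d$-dimensional mixed quantum state needs $\Omega(\sqrt d/\tau^{3/2})$ bits to predict an observable to root mean squared error $\tau$.

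## 1 Introduction

Data valuation assigns credit to the parties whose data train a model. In G-Shapley (Ghorbani & Zou, 2019), a party's value is the average improvement in test performance caused by its gradient step, over $k$ sampled model states. If the server is untrusted, all $k$ gradients must share one privacy budget.

Zhou et al. (2024) found that this makes additional evaluations harmful. With i.i.d. Gaussian noise and a least-squares test loss, the estimate has variance $\Omega(k)$. They reduce the variance to $O(1)$ by multiplying the noisy gradients by an averaging matrix and discarding early rounds, and they ask whether other matrices do better.

Averaging also changes the quantity being estimated, and their guarantee allows a bias of constant order. To see how far their results can be improved, one must count both variance and bias. *What is the smallest mean squared error (MSE) achievable with $k$ evaluations?* Our contributions are as follows.

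- We prove that linear growth in $k$ is forced on **every** $(\epsilon,\delta)$-DP mechanism, up to a critical budget $k^*$ (Prop. 5.3). In this range, the i.i.d. estimator plus an explicit constant is optimal (Prop. 5.2).
- We construct an unbiased method whose error stops growing at $k^*$ and matches the lower bound for all larger $k$ (Prop. 5.6). No averaging matrix or burn-in achieves this (Prop. 5.2).
- Our main tool is a lower bound for estimating the trace of a matrix planted in Gaussian noise, given side information about where it is planted (Lemma 5.4). It also gives a communication lower bound (Cor. 5.5).

## 2 Related Work

Zhou et al. (2024) is the closest work. Its lower bound concerns one estimator under one mechanism. Fu et al. (2026) survey the obstacles to private valuation. Wang et al. (2026) obtain minimax rates for locally private nearest-neighbor Shapley values, with the reporting mechanism held fixed. Our lower bound ranges over both mechanisms and estimators.

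Our problem resembles compressing a quantum state before the observable is known. For pure states, Gosset & Smolin (2019) use $\tilde O(\sqrt d/\tau)$ bits for error $\tau\ge d^{-1/2}$. They deduce an $\Omega(\sqrt d)$ lower bound from Gavinsky et al. (2007), and Sankar (2025) treats relative error. Pelecanos et al. (2025a) and Svetlichnyy (2026) study a different resource for mixed states, the number of copies. Cor. 5.5 shows that mixed states need polynomially longer descriptions than pure ones.

We borrow several techniques. Lemma A.1 is a score attack (Bun et al., 2014; Cai et al., 2023) with the record replication of Steinke & Ullman (2016). Lemma 5.4 is in the spirit of the van Trees inequality, and it conditions on adaptive matrix–vector queries as in Simchowitz et al. (2018). Our sketch takes its split into large and small singular values from Hutch++ (Meyer et al., 2021). Its random rotation is a classical analogue of random purification (Pelecanos et al., 2025b). Prop. 5.2 uses standard Gaussian debiasing and Ingster's $\chi^2$ method.

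## 3 Preliminaries

**Differential privacy.** Two datasets are neighbors if they differ by replacing one record. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for all neighbors and events. For datasets differing in $m$ records, iteration gives the parameters $(m\epsilon,\delta e^{m\epsilon}/\epsilon)$. For $\epsilon<1$, adding Gaussian noise of standard deviation above $\Delta\sqrt{2\log(1.25/\delta)}/\epsilon$ makes two vectors at distance at most $\Delta$ satisfy the DP inequality (Dwork & Roth, 2014, Thm. 3.22).

**Gaussian matrices.** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. A *standard Gaussian* matrix has independent $\mathcal N(0,1)$ entries. If it is $n\times r$ with $r\le n$, each of the events

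$$s_{\max}>\sqrt n+\sqrt r+t,\qquad s_{\min}<\sqrt n-\sqrt r-t \tag{1}$$

for its singular values has probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Thm. II.13).

A *GOE* matrix is $(X+X^\top)/2$ for a square standard Gaussian $X$. It is a standard Gaussian vector in the Euclidean space of symmetric matrices. By (1), an $n\times n$ GOE matrix has norm above $4\sqrt n$ with probability at most $e^{-2n}$. All implied constants below are universal.

## 4 Settings and Problem Statement

**Settings.** A party holds $B$ records $x_1,\dots,x_B$ and a training loss $\ell$. As in Zhou et al., we condition on the states $\theta_1,\dots,\theta_k\in\mathbb R^d$ at which it is evaluated. Its gradients are clipped per record to norm $1$:

$$\hat g_t=\frac1B\sum_{i=1}^B\operatorname{clip}\big(\nabla_\theta\ell(x_i,\theta_t)\big).$$

The server's utility is the negated test loss $V(\theta)=-l^{-1}\sum_{i=1}^l(\theta^\top a_i-y_i)^2$, the first example in their lower bound. We normalize it so that $H:=l^{-1}\sum_i a_ia_i^\top\preceq I$ and $\|\nabla V(\theta_t)\|\le1$ for all $t$.

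Put $\Gamma=[\hat g_1,\dots,\hat g_k]/\sqrt k$, so that $\|\Gamma\|_F\le1$. For a step size $\alpha\in(0,1]$, the noise-free value is

$$\phi=\frac1k\sum_{t=1}^k\big[V(\theta_t-\alpha\hat g_t)-V(\theta_t)\big]=-\frac\alpha k\sum_{t=1}^k\langle\nabla V(\theta_t),\hat g_t\rangle-\alpha^2\langle H,\Gamma\Gamma^\top\rangle. \tag{2}$$

**Problem Statement.** The party knows the loss and all the states, but not $V$. It sends an arbitrary $(\epsilon,\delta)$-DP message $Y$, and the server computes $\hat\phi(Y,V)$. We study

$$\mathcal R_k=\sup_{\ell,\,\theta_1,\dots,\theta_k}\ \inf_{\mathcal M,\,\hat\phi}\ \sup_{\mathcal D,\,V}\ \mathbb E(\hat\phi-\phi)^2 .$$

Define

$$L=\log(1/\delta),\qquad \sigma=\frac{\sqrt L}{\epsilon B},\qquad k^*=(d\sigma^4)^{-1/3},\qquad \bar k=\min\{k,k^*\}.$$

We assume throughout that $\epsilon<1$, $\delta\le B^{-3}$ and $4\le L\le k^*$. The last inequality says that $B\ge d^{1/4}L^{5/4}/\epsilon$.

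**Remark.** The messages in Zhou et al. do not use $V$ either, and this matters. A party that knew the test set could release the scalar $\phi$ with MSE $O(\alpha^2\sigma^2)$. Any error above that level is the cost of keeping the test set at the server.

## 5 Approach and Theoretical Results

**Theorem 5.1 (Minimax Error).** There are universal constants $c,C,C_0>0$ such that

$$c\left(\frac{\alpha^2\sigma^2}{L}+\alpha^4\bar k d\sigma^4\,\mathbf 1\{\bar k d\sigma^2\ge C_0\}\right)\le\mathcal R_k\le C\left(\alpha^2\sigma^2+\alpha^4\bar k d\sigma^4\right).$$

The two sides always agree within a factor $O(L)$. If $\alpha^2\bar k d\sigma^2\ge C_0$, then

$$\mathcal R_k=\Theta\left(\alpha^4\min\{kd\sigma^4,\ (d\sigma^4)^{2/3}\}\right).$$

For example, take $\alpha=1$ and $\sigma^2=1/d$. The optimal error is of order $k/d$ for $C_0\le k\le d^{1/3}$, and of order $d^{-2/3}$ afterwards. Table 1 lists the components of the theorem. The proofs are in App. A.

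*Table 1: MSE for $\alpha=1$ and $\bar kd\sigma^2\ge C_0$.*

| Result | MSE | Approach |
|---|---|---|
| Prop. 5.2(a) | $O(kd\sigma^4)$ | i.i.d. noise with a constant correction |
| Prop. 5.2(b) | $\Omega(\min\{1,kd\sigma^4\})$ | any post-processing of the i.i.d. release |
| Prop. 5.3 | $\Omega(\min\{k,k^*\}d\sigma^4)$ | any DP mechanism |
| Prop. 5.6 | $O(k^*d\sigma^4)$ | spectral sketch |

### 5.1 Post-Processing Does Not Remove the Linear Growth

Fix $s=64\sigma$. The *i.i.d. release* is $\tilde g_t=\hat g_t+z_t$ with independent $z_t\sim\mathcal N(0,ks^2I)$. It is $(\epsilon,\delta)$-DP, because replacing a record moves $\Gamma$ by at most $2/B$ in Frobenius norm.

**Proposition 5.2 (I.I.D. Release).**

(a) The estimator $k^{-1}\sum_t[V(\theta_t-\alpha\tilde g_t)-V(\theta_t)]+\alpha^2ks^2\operatorname{tr}H$ is unbiased for $\phi$ and has variance $O(\alpha^2\sigma^2+\alpha^4kd\sigma^4)$.

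(b) For $d\ge2$ and any noise level $s>0$, every estimator computed from the i.i.d. release has worst-case MSE $\Omega(\alpha^4\min\{1,kds^4\})$.

The correlated gradients of Zhou et al. are linear combinations of the $\tilde g_t$. Part (b) therefore covers all of their matrices, with or without burn-in. When such a method has a smaller variance, it pays for it in worst-case bias.

### 5.2 No Private Mechanism Removes It Before $k^*$

**Proposition 5.3 (All Mechanisms).** If $\bar kd\sigma^2\ge C_0$, then $\mathcal R_k=\Omega(\alpha^4\bar kd\sigma^4)$.

For $k\le k^*$, the gradients in our random hard instance are i.i.d., bounded and have diagonal covariance. The distributional assumption of Zhou et al. therefore does not avoid the bound.

The instance gives the party gradients correlated with the columns of a Gaussian matrix $G$. The test Hessian contains a planted term $GAG^\top$ hidden in noise. The party's value is then essentially a multiple of $\operatorname{tr}A$, which the next lemma shows cannot be recovered.

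**Lemma 5.4 (Hidden Trace).** Let $1\le r\le n$ and $N\ge r^{3/2}n^{1/2}$. Let $G,\Xi$ be independent $n\times r$ standard Gaussian matrices, and let $Y$ be a randomized function of $G+\Xi$. Suppose that

$$S:=\mathbb E[\Xi\mid G,Y]\quad\text{satisfies}\quad\mathbb E\|S\|_F\le\sqrt N .$$

Let $A$ (of size $r$) and $W,W'$ (of size $n$) be GOE matrices, independent of each other and of $(G,\Xi,Y)$. Put $\beta=r/(250N)$ and $M=W+\beta GAG^\top$. Then every measurable $\psi$ satisfies

$$\mathbb E\big(\psi(Y,M+W')-\operatorname{tr}A\big)^2\ge c_0r$$

for a universal $c_0>0$.

Since $\operatorname{Var}(\operatorname{tr}A)=r$, the server gains at most a constant factor over guessing zero.

The difficulty is that $Y$ may describe a few directions of $G$ very accurately. Multiplying these by $M$ uncovers further directions, with geometrically decreasing accuracy. We confine all such directions to a Krylov space of $A$ of dimension at most $r/2$. On its orthogonal complement $A$ is still Gaussian, and the server cannot follow changes in its trace.

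**Corollary 5.5 (Short Descriptions).** Alice holds a real $d\times d$ matrix $\rho\succeq0$ of trace $1$ and sends $b$ bits, using shared randomness. Bob holds a symmetric $H$ with $\|H\|\le1$. Suppose that for every input he estimates $\langle H,\rho\rangle$ with MSE at most $\tau^2$. If $C/d\le\tau\le c$ for suitable universal constants, then $b=\Omega(\sqrt d/\tau^{3/2})$.

### 5.3 A Spectral Sketch Stops the Growth at $k^*$

By (2), the troublesome term depends only on $\Gamma\Gamma^\top$. We may therefore replace $\Gamma$ by a matrix with fewer columns before adding noise. Sampling $r$ columns gives the error bound $1/r+rd\sigma^4$, whose minimum is of order $(d\sigma^4)^{1/2}$. Treating the large singular values separately improves $1/r$ to $1/r^2$. To keep the sensitivity small, we split the spectrum smoothly and hide the choice of basis with a random rotation.

**Algorithm 1 (Spectral sketch).** Let $r=\lceil k^*\rceil$ and $\omega(x)=\frac\pi2\min\{1,\max\{0,\sqrt r\,x-1\}\}$.

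1. Form $\Gamma_1$ and $\Gamma_2$ by replacing each singular value $x$ of $\Gamma$ with $x\sin\omega(x)$ and $x\cos\omega(x)$, respectively.
2. Choose $U\in\mathbb R^{d\times r}$ with $UU^\top=\Gamma_1\Gamma_1^\top$. This is possible because at most $r$ singular values of $\Gamma$ exceed $1/\sqrt r$.
3. Secretly draw a uniform $r\times r$ orthogonal matrix $O$ and a $k\times r$ matrix $\Omega$ of independent $\mathcal N(0,1/r)$ entries. Set $P=[UO,\ \Gamma_2\Omega]$.
4. Send the i.i.d. release together with $\tilde P=P+sZ$, where $Z$ is standard Gaussian.

The server outputs

$$\hat\phi=-\frac\alpha k\sum_t\langle\nabla V(\theta_t),\tilde g_t\rangle-\alpha^2\left(\langle H,\tilde P\tilde P^\top\rangle-2rs^2\operatorname{tr}H\right).$$

**Proposition 5.6 (Spectral Sketch).** Algorithm 1 is $(\epsilon,\delta)$-DP. For every $k$ and every dataset, $\hat\phi$ is unbiased and has variance $O(\alpha^2\sigma^2+\alpha^4(d\sigma^4)^{2/3})$.

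## 6 Conclusion, Limitations, and Future Works

For a least-squares utility, the linear growth found by Zhou et al. belongs to the estimation problem itself up to $k^*$ evaluations. After that point it can be stopped, but not by post-processing the i.i.d. release.

Our bounds concern worst-case MSE at fixed model states. They do not address rankings or the effect of one party's noise on the states seen by others, where averaging may still help. The hard instance uses a bilinear training loss, and more restricted losses may be easier. We leave open the factor $L$ in the first-order term, and the optimal rate for logistic test losses.

## Appendix A: Proofs

### A.1 Proof of Prop. 5.2

For a fixed $P\in\mathbb R^{d\times p}$ and $\tilde P=P+sZ$ with $Z$ standard Gaussian, expanding the quadratic form gives

$$\mathbb E\langle H,\tilde P\tilde P^\top\rangle=\langle H,PP^\top\rangle+ps^2\operatorname{tr}H,\qquad\operatorname{Var}\langle H,\tilde P\tilde P^\top\rangle=4s^2\|HP\|_F^2+2ps^4\|H\|_F^2. \tag{3}$$

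(a) Substitute $\tilde g_t$ in (2). The linear term is unbiased and has variance at most $\alpha^2s^2$. For the quadratic term, apply (3) with $P=\Gamma$, $p=k$ and $\|H\|_F^2\le d$.

(b) Let $n=d-1$, $\theta_t=te_d$ and $V(\theta)=-\sum_{i\le n}\theta_i^2$. A record is a tuple $(v_1,\dots,v_k)$ of vectors in the unit ball. Its loss is any smooth function equal to $\langle v_t,\theta\rangle$ near each $\theta_t$. Put $\tau^2=\min\{1,nks^4\}$.

The all-zero dataset has $\phi=0$. Compare it with $B$ copies of one random record, in which every $v_t$ has independent uniform entries $\pm\sqrt{\tau/n}$ in its first $n$ coordinates and zero in the last. This dataset has $\phi=-\alpha^2\tau$. The laws of the two releases satisfy

$$1+\chi^2=\cosh\!\big(\tau/(nks^2)\big)^{nk}\le\exp\!\big(\tau^2/(2nks^4)\big)\le e^{1/2}.$$

Their total variation distance is thus at most $1/2$, which forces MSE $\Omega(\alpha^4\tau^2)$. ∎

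### A.2 Proof of Lemma 5.4

Note that $\beta\le1/(250\sqrt{nr})$. Let $\mathcal F$ be the $\sigma$-algebra generated by $(Y,M,A)$, and put $\Delta=G^\top G-nI$. Define an event and a cutoff by

$$\mathcal E=\{\|S\|_F\le4\sqrt N,\ \|G\|\le5\sqrt n,\ \|\Delta\|\le24\sqrt{nr}\},$$

$$\chi(A)=\min\{1,\max\{0,5-\|A\|/\sqrt r\}\}.$$

The event $\mathcal E$ depends only on $(G,Y)$. Markov's inequality and (1) with $t=3\sqrt r$ give

$$\mathbb E[\mathbf 1_{\mathcal E}\chi]\ge(3/4-2e^{-9/2})(1-e^{-2})>1/2. \tag{4}$$

**Step 1: The posterior score has bounded second moments.** Given $\mathcal F$ and $G+\Xi=X$, the matrix $G$ has density proportional to $e^{-\Psi}$, where

$$\Psi(G)=\|G-X/2\|_F^2+\tfrac12\|M-\beta GAG^\top\|_F^2.$$

We have $\nabla\Psi=G-\Xi-2\beta WGA$. For any direction $D\in\mathbb R^{n\times r}$,

$$\partial_D^2\Psi=2\|D\|_F^2+\beta^2\|DAG^\top+GAD^\top\|_F^2-2\beta\langle W,DAD^\top\rangle.$$

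The density has Gaussian decay. Integration by parts therefore shows that $(\partial_D\Psi)^2$ and $\partial_D^2\Psi$ have the same conditional mean. Set

$$J=\mathbb E[\nabla\Psi\mid G,Y,A,W]=G-S-2\beta WGA.$$

Since $(G,Y,A,W)$ determines $(Y,M,A)$, Jensen's inequality gives

$$\mathbb E[\langle J,D\rangle^2\mid\mathcal F]\le\Lambda\|D\|_F^2,\qquad\Lambda:=\mathbb E\big[2+4\beta^2\|A\|^2\|G\|^2+2\beta\|A\|\|W\|\ \big|\ \mathcal F\big]. \tag{5}$$

This bounds a conditional second-moment matrix, so it also holds for $\mathcal F$-measurable $D$. By (1), $\mathbb E\Lambda^2=O(1)$.

**Step 2: Solve for $G$.** Define the linear map $\mathcal L(D)=2\beta MDA-2\beta^2nDA^2$. Substituting $W=M-\beta GAG^\top$ into $J$ gives

$$G-\mathcal L(G)=J+S-2\beta^2GA\Delta A.$$

Let $\mathcal G=\{\|A\|\le5\sqrt r,\ \|M\|\le5\sqrt n\}\in\mathcal F$. On $\mathcal G$, the map $\mathcal L$ multiplies both operator and Frobenius norms by at most $50/250+50/250^2<1/4$. Hence $G=G_1+G_2+G_3$ on $\mathcal G$, where

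$$G_1=(I-\mathcal L)^{-1}J,\qquad G_2=\sum_{j\ge0}\mathcal L^j(S),\qquad G_3=-(I-\mathcal L)^{-1}(2\beta^2GA\Delta A).$$

Set $G_1=0$ outside $\mathcal G$. On $\mathcal G$, the map $(I-\mathcal L)^{-1}$ is $\mathcal F$-measurable and has norm at most $4/3$. For a unit vector $w$, apply (5) to each term of $\|G_1^\top w\|^2=\sum_{a\le r}\langle G_1,we_a^\top\rangle^2$. This yields

$$\mathbb E[G_1G_1^\top\mid\mathcal F]\preceq2\Lambda rI. \tag{6}$$

On $\mathcal E\cap\mathcal G$ we also have

$$\|G_3\|\le\tfrac83\beta^2\cdot5\sqrt n\cdot25r\cdot24\sqrt{nr}\le\sqrt r.$$

**Step 3: Remove the well-described directions.** Put $h=100N/r$, so that $h\ge r$. On $\mathcal E$, let $E_j\subseteq\mathbb R^r$ be the span of the right singular vectors of $S$ with singular value above $2^j\sqrt h$. Outside $\mathcal E$, let $E_j=\{0\}$. Then $\dim E_j\le16N/(4^jh)=0.16\,r\,4^{-j}$. Define

$$\mathcal K=\sum_{j\ge0}\sum_{i=0}^{2j}A^iE_j,\qquad\Pi=\text{the orthogonal projection onto }\mathcal K^\perp.$$

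Since $\sum_j(2j+1)4^{-j}=20/9$, we have $\operatorname{tr}\Pi\ge r/2$.

The matrix $\mathcal L^j(D)$ is a linear combination of terms $M^aDA^i$ with $i\le2j$. Thus $\mathcal L^j(D)\Pi=0$ whenever the rows of $D$ lie in $E_j$. On $\mathcal E$, removing that component from $S$ leaves a matrix of norm at most $2^j\sqrt h$. So on $\mathcal E\cap\mathcal G$,

$$\|(G_2+G_3)\Pi\|\le\sum_{j\ge0}4^{-j}2^j\sqrt h+\sqrt r\le3\sqrt h. \tag{7}$$

Now let $\Sigma=\mathbf 1_{\mathcal E}\,\chi\,G\Pi G^\top$. Suppose first that $\Sigma\ne0$ and $\|W\|\le4\sqrt n$. Then $\|A\|\le5\sqrt r$ and $\|M\|\le4\sqrt n+125\beta n\sqrt r\le5\sqrt n$, so $\mathcal G$ holds. In this case

$$\Sigma\preceq2G_1G_1^\top+2(G_2+G_3)\Pi(G_2+G_3)^\top.$$

The last term has rank at most $r$, so by (7) its Frobenius norm is at most $18h\sqrt r$. On the event $\|W\|>4\sqrt n$, which has probability at most $e^{-2n}$, we use $\|\Sigma\|_F\le25n\sqrt r$ instead.

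It follows that $0\preceq\Sigma\preceq2G_1G_1^\top+\Sigma'$ for a matrix $\Sigma'$ with

$$\mathbb E\|\Sigma'\|_F^2\le324h^2r+625n^2re^{-2n}.$$

The Frobenius norm is monotone on positive semidefinite matrices. Using (6) and $N^2\ge r^3n$, we obtain

$$\mathbb E\big\|\mathbb E[\Sigma\mid\mathcal F]\big\|_F^2=O(r^2n+h^2r)=O(N^2/r). \tag{8}$$

**Step 4: The rest of $A$ is Gaussian.** Condition on $(G,Y,W)$. This fixes the spaces $E_j$ and leaves $A$ a GOE matrix. Choose a basis of each nonzero $E_j$. For each basis vector $v$ and each $i\le2j$, query the product of $A$ with $A^iv$, in order of increasing $i$.

Each query is determined by earlier answers, and we may orthonormalize the queries as we go. For a unit vector $u$, the compression of a GOE matrix $A$ to $u^\perp$ is GOE and independent of $Au$, by rotation invariance. We apply this inductively. The answers determine $\Pi$ and $A-\Pi A\Pi$, and given the answers, $\Pi A\Pi$ is GOE on $\mathcal K^\perp$.

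Gaussian integration by parts now gives

$$\mathbb E[\mathbf 1_{\mathcal E}\,\partial_\Pi\Phi]=\mathbb E[\mathbf 1_{\mathcal E}\,\Phi\,\langle A,\Pi\rangle],\qquad\mathbb E\langle A,\Pi\rangle^2\le r. \tag{9}$$

Here $\Phi(A;G,Y,W)$ is any bounded function that is Lipschitz in $A$, uniformly on $\mathcal E$. The symbol $\partial_\Pi$ denotes the derivative in $A$ in the direction $\Pi$.

**Step 5: Conclude.** Let $\eta^2$ be the MSE of $\psi$, which we may assume finite. By truncation and $L^2$ convergence, it suffices to treat bounded $\psi$. Define $\bar\psi(Y,M)=\mathbb E_{W'}\psi(Y,M+W')$. This function is smooth in $M$, with bounded gradient

$$\nabla\bar\psi=\mathbb E_{W'}\big[W'\,(\psi(Y,M+W')-\operatorname{tr}A)\big].$$

Subtracting $\operatorname{tr}A$ has no effect here, since $\mathbb EW'=0$. Jensen's inequality and Bessel's inequality for the coordinates of $W'$ give

$$\mathbb E(\bar\psi-\operatorname{tr}A)^2\le\eta^2,\qquad\mathbb E\|\nabla\bar\psi\|_F^2\le\eta^2.$$

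Apply (9) to $\Phi=\chi(A)\big(\operatorname{tr}A-\bar\psi(Y,W+\beta GAG^\top)\big)$ and rearrange:

$$\mathbb E[\mathbf 1_{\mathcal E}\chi\operatorname{tr}\Pi]=\mathbb E\big[\mathbf 1_{\mathcal E}(\operatorname{tr}A-\bar\psi)(\chi\langle A,\Pi\rangle-\partial_\Pi\chi)\big]+\beta\,\mathbb E\langle\nabla\bar\psi,\Sigma\rangle.$$

The left side is at least $r/4$, by (4). The first term on the right is at most $\eta(\sqrt r+1)$, since $|\partial_\Pi\chi|\le1$.

In the last term, $\nabla\bar\psi$ is $\mathcal F$-measurable, so we may replace $\Sigma$ by $\mathbb E[\Sigma\mid\mathcal F]$. By (8), that term is $O(\beta\eta N/\sqrt r)=O(\eta\sqrt r)$. Therefore $\eta=\Omega(\sqrt r)$. ∎

### A.3 Proof of Prop. 5.3

Let $r=\lfloor\bar k\rfloor$, $n=\lfloor d/2\rfloor$, $N=500/\sigma^2$ and $\nu=N/(rn)$. From $\bar k^3d\sigma^4\le1$ we get $N^2\ge r^3n$, that is, $r/n\le\nu^2$. The hypothesis $\bar kd\sigma^2\ge C_0$ gives $\bar k\le d/C_0^2$ and $\nu=O(1/C_0)$. In particular, $r\le n$ when $C_0$ is large.

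**The instance.** A record is a matrix $x\in\mathbb R^{n\times r}$, with loss

$$\ell(x,\theta)=\frac{\theta_{1:n}^\top\,x\,\theta_{n+1:n+r}}{4\sqrt n}.$$

Each state $e_{n+a}$, for $a\le r$, is used $\lfloor k/r\rfloor$ times. The remaining states are $0$, where the gradient vanishes. At $e_{n+a}$, the clipped gradient is column $a$ of $\hat x/(4\sqrt n)$, padded with zeros. Here $\hat x$ is $x$ with each column clipped to norm $4\sqrt n$.

Let $m=\lfloor L/(4\epsilon)\rfloor$ and $B'=\lfloor B/m\rfloor$. Our standing assumptions give $L/(8\epsilon)\le m\le B$. Draw independent standard Gaussian matrices $G,\Xi,\zeta_1,\dots,\zeta_{B'}$. The dataset contains $m$ copies of each $X_i=G+\Xi+\zeta_i$, and its other records are zero. Let $Y$ be the output of any $(\epsilon,\delta)$-DP mechanism. It is a randomized function of $G+\Xi$.

**Lemma A.1.** The matrix $S=\mathbb E[\Xi\mid G,Y]$ satisfies $\mathbb E\|S\|_F\le22/\sigma\le\sqrt N$.

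*Proof.* The centered Gaussian matrix $\Xi-\sum_i\zeta_i$ is uncorrelated with $G$ and with every $X_i$. It is therefore independent of $(G,Y)$, and so $S=\mathbb E[\sum_i\zeta_i\mid G,Y]$. With $u(G,Y)=S/\|S\|_F$, taken as zero if $S=0$,

$$\mathbb E\|S\|_F=\sum_{i=1}^{B'}\mathbb E\langle u(G,Y),\zeta_i\rangle.$$

Resampling $\zeta_i$ changes $m$ records and makes $(G,Y)$ independent of the original $\zeta_i$. Group privacy thus gives, for $t\ge0$,

$$\Pr[\langle u,\zeta_i\rangle>t]\le e^{L/4}e^{-t^2/2}+\delta^{3/4}/\epsilon.$$

For $t>\sqrt{nr}$ we use instead the bound $\Pr[\|\zeta_i\|_F>t]\le e^{-(t-\sqrt{nr})^2/2}$.

Since $\sqrt{nr}\le\sigma^{-2}\le\epsilon^2B^2$ and $\delta\le B^{-3}$, we have $\sqrt{nr}\,\delta^{3/4}/\epsilon\le1$. Integrating the tails gives $\mathbb E\langle u,\zeta_i\rangle\le\sqrt{L/2}+4$. The claim follows from $B'\le8\epsilon B/L$ and $L\ge4$. ∎

**The value encodes the trace.** Take $A,W,W',\beta,M$ as in Lemma 5.4. Define

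$$\tilde M=M+W',\qquad\hat X=\frac1{B'}\sum_i\hat X_i,\qquad Q=\frac{G^\top\hat X}{n},\qquad T=\frac{\langle\tilde M,\hat X\hat X^\top\rangle}{\beta n^2}.$$

Then

$$T-\operatorname{tr}A=\frac{\langle W+W',\hat X\hat X^\top\rangle}{\beta n^2}+\langle A,QQ^\top-I\rangle.$$

Without clipping, $\hat X$ would equal $G+\sqrt{1+1/B'}\,G'$, with $G'$ standard Gaussian and independent of $G$. Each column of $X_i$ is $\mathcal N(0,3I_n)$ and is clipped with probability at most $e^{-n/2}$. By Minkowski's and Hölder's inequalities, the Frobenius norm of the clipping error in $\hat X$ is $O(r\sqrt n\,e^{-n/32})=O(1)$ in $L^8$.

By (1), both $\|G^\top G-nI\|$ and $\|G^\top G'\|$ are $O(\sqrt{nr})$ in $L^4$. For the second, condition on $G$ and project $G'$ onto its column space. Hence, in $L^4$, we have $\|\hat X\|=O(\sqrt n)$ and $\|Q-I\|=O(\sqrt{r/n})$. Because $A,W,W'$ are independent of $(G,\hat X)$,

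$$\mathbb E(T-\operatorname{tr}A)^2=\frac{2\,\mathbb E\|\hat X\hat X^\top\|_F^2}{\beta^2n^4}+\mathbb E\|QQ^\top-I\|_F^2=O\!\left(\frac r{\beta^2n^2}+\frac{r^2}n\right)=O(r\nu^2). \tag{10}$$

**The reduction.** Suppose an estimator has worst-case MSE $R$ for this loss and these states. We absorb its randomness into $Y$. Fix a constant $\kappa$. If $\|\tilde M\|\le\kappa\sqrt n$, let

$$H_\pm=\tfrac12\left(I_n\pm\frac{\tilde M}{\kappa\sqrt n}\right),$$

padded with zeros to size $d$. The utilities $V_\pm(\theta)=-\theta^\top H_\pm\theta$ are admissible. They come from the test points $\sqrt d\,H_\pm^{1/2}e_i$ with zero labels, and their gradients vanish at every state.

Put $\lambda=(mB'/B)^2\,r\lfloor k/r\rfloor/k\in[1/8,1]$. Then $\Gamma\Gamma^\top=\lambda\hat X\hat X^\top/(16nr)$ on the first $n$ coordinates. By (2), the two values satisfy

$$\phi_--\phi_+=\frac{\alpha^2\lambda\sqrt n}{4000\,\kappa N}\,T.$$

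Define $\psi(Y,\tilde M)$ by estimating both values from $Y$ and solving this equation for $T$. Set $\psi=0$ if $\|\tilde M\|>\kappa\sqrt n$. That event has probability $O(1/\kappa)$, since $\mathbb E\|\tilde M\|=O(\sqrt n)$.

The guarantee $R$ applies conditionally on the dataset and $\tilde M$. On the exceptional event we use Cauchy–Schwarz and $\mathbb E(\operatorname{tr}A)^4=3r^2$. Together with Lemma 5.4 and (10), this gives

$$c_0r\le\mathbb E(\psi-\operatorname{tr}A)^2\le O\!\left(\frac{\kappa^2N^2R}{\alpha^4n}\right)+O(r\nu^2)+O(r/\sqrt\kappa). \tag{11}$$

Choose $\kappa$ and $C_0$ so large that the last two terms total at most $c_0r/2$. Then $R=\Omega(\alpha^4rn/N^2)=\Omega(\alpha^4\bar kd\sigma^4)$. ∎

### A.4 Proof of Cor. 5.5

Let $n=d-1$, $r=\lfloor c_1/\tau\rfloor$ for a small constant $c_1$, and $N=r^{3/2}n^{1/2}$. The range of $\tau$ ensures that $r\ge1$ and that $\nu=N/(rn)=\sqrt{r/n}$ is small.

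Let $\hat X$ be $G+\Xi$ with its columns clipped to norm $4\sqrt n$. Give Alice $\hat X\hat X^\top/(16nr)$, with the remaining trace placed in coordinate $d$. Give Bob $\tilde M/(\kappa\sqrt n)$, padded with zeros, whenever its norm is at most $1$. Let $Y$ consist of the message and the shared randomness.

Suppose that $2b\le N$. A law with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to the standard Gaussian. Hence $\mathbb E\|S\|_F^2\le2I(\Xi;Y\mid G)\le2b\le N$, and Lemma 5.4 applies.

The computations (10) and (11) now give $\tau^2\ge c_2rn/N^2=c_2/r^2$ for a universal $c_2>0$. This is false if $c_1^2<c_2$. Thus $b>N/2=\Omega(\sqrt d/\tau^{3/2})$. ∎

### A.5 Proof of Prop. 5.6

**Privacy.** Fix two neighboring datasets, and mark the second with primes. The functions $x\sin\omega(x)$ and $x\cos\omega(x)$ vanish at $0$ and are $(1+\pi)$-Lipschitz.

For symmetric matrices $X,X'$ with eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$,

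$$\|f(X)-f(X')\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda'_j)\big)^2\langle u_i,u'_j\rangle^2\le\operatorname{Lip}(f)^2\|X-X'\|_F^2.$$

Apply this to the odd extensions of the two functions, with $X=\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix}$. We obtain $\|\Gamma_i-\Gamma_i'\|_F\le10/B$ for $i=1,2$.

The nonzero squared singular values of $U^\top U'$ are the nonzero eigenvalues of $UU^\top U'U'^\top$. So $U^\top U'$ and $\Gamma_1^\top\Gamma_1'$ have the same nuclear norm $\|\cdot\|_*$, which is at least $\langle\Gamma_1,\Gamma_1'\rangle$. Therefore

$$\min_{O_0\text{ orthogonal}}\|U-U'O_0\|_F^2=\|U\|_F^2+\|U'\|_F^2-2\|U^\top U'\|_*\le\|\Gamma_1-\Gamma_1'\|_F^2.$$

Couple the two runs by using the same $\Omega$ and the rotations $O$ and $O_0O$, where $O_0$ attains the minimum. Both rotations are uniform.

For a fixed $D$, the variable $\|D\Omega\|_F$ has mean at most $\|D\|_F$. It is $(\|D\|/\sqrt r)$-Lipschitz in the standard Gaussian matrix $\sqrt r\,\Omega$. By Gaussian concentration, it exceeds $3\|D\|_F$ with probability at most $e^{-2r}\le\delta/2$, since $r\ge L$.

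Take $D=\Gamma_2-\Gamma_2'$. Outside that event, $(\Gamma,P)$ and $(\Gamma',P')$ are within distance $\sqrt{4+100+900}/B\le32/B$. Up to a fixed rescaling, the message is $(\Gamma,P)$ plus Gaussian noise of standard deviation $s=64\sigma$. Conditionally on such a pair $(O,\Omega)$, the two messages therefore satisfy the $(\epsilon,\delta/2)$ inequality. Averaging over $(O,\Omega)$ proves $(\epsilon,\delta)$-DP.

**Accuracy.** We have $\mathbb E[PP^\top]=\Gamma_1\Gamma_1^\top+\Gamma_2\Gamma_2^\top=\Gamma\Gamma^\top$. By (3), $\hat\phi$ is unbiased. Since $\|\Gamma_2\|\le2/\sqrt r$ and $\|\Gamma_2\|_F\le1$,

$$\operatorname{Var}\langle H,PP^\top\rangle=\frac2r\|\Gamma_2^\top H\Gamma_2\|_F^2\le\frac8{r^2}.$$

Apply (3) with $p=2r$ and $\mathbb E\|P\|_F^2\le1$, and add the independent linear term:

$$\operatorname{Var}\hat\phi\le\alpha^2s^2+\alpha^4\left(4s^2+4rds^4+8/r^2\right).$$

For $r=\lceil k^*\rceil$, both $rd\sigma^4$ and $r^{-2}$ are $O((d\sigma^4)^{2/3})$. ∎

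### A.6 Proof of Theorem 5.1

The upper bound is Prop. 5.2(a) for $k\le k^*$ and Prop. 5.6 otherwise. Given Prop. 5.3, it remains to show that $\mathcal R_k=\Omega(\alpha^2\sigma^2/L)$.

Take $\ell(x,\theta)=\langle x,\theta\rangle$, all states equal to $0$, and $V(\theta)=-(\langle e_1,\theta\rangle-1/2)^2$. Compare the all-zero dataset with one in which $\lfloor1/\epsilon\rfloor$ records equal $e_1$. Their values differ by at least $\alpha/(2\epsilon B)$.

Group privacy holds between them with parameters $(1,e\delta/\epsilon)$, and $e\delta/\epsilon\le e/B^2\le e/16$. The two error probabilities of any test between the datasets therefore sum to at least $e^{-1}(1-e/16)$. Hence the MSE is $\Omega(\alpha^2/(\epsilon B)^2)=\Omega(\alpha^2\sigma^2/L)$. ∎
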